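# The Message Dimension of Graph-Independent Distributed Unknown Input Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many distributed unknown input observers (UIOs), neighbors exchange their $n$-dimensional state estimates and the graph affects only a scalar gain. These designs require more than the existence of a centralized UIO. We show that no design of this kind can close the gap, and we determine how many exchanged signals are needed to close it. We allow time-invariant observers of any order that are diffusively coupled, linear apart from sign terms, and identical at nodes with identical data. Suppose that every node satisfies the local rank condition and that the inputs are unrestricted. If no node has an invariant zero on the imaginary axis, the least message dimension for graph-independent estimation is the value of an explicit integer program. With or without such zeros, its maximum over plants of order $n$ that admit a centralized UIO is exactly $\lfloor 4n/3\rfloor$. Exchanging estimates already fails for a third-order plant on complete graphs with eight nodes. Our construction also covers left-invertible nodes that violate the rank condition and have bounded unknown inputs.

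## I. Introduction

A linear centralized UIO exists exactly when a rank condition holds and all invariant zeros are stable [1], [2]. Zhao, Yang, Li and Chen [3] express this as $\mathscr W_g^*\cap\operatorname{Ker}C=0$ and extend their design to networks. Each node exchanges its estimate with its neighbors, and nodes that violate the local rank condition add a sign term. The graph enters only through a lower bound on one coupling gain.

The design in [3], like those in [4], [5], assumes that certain locally unrecoverable subspaces intersect trivially. This can fail when a centralized UIO exists. Later work establishes the necessity of such a condition for a particular geometric design [6], adapts the gains under a similar condition [7], and relaxes it for inputs generated by feedback [8]. For a given discrete-time network, exact conditions follow from decentralized control theory, with gains tailored to that network [9]. Short messages have also been constructed for distributed Kalman-type estimation [10]. These results do not say whether a graph-independent UIO can reach the centralized condition, or what it must transmit to do so.

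We fix a set of sensor types and let the graph and the number of nodes of each type vary. For the observer class of Section III, which includes the observers of [3], we prove the following.

1. If all types satisfy the rank condition, the message dimension is bounded below by an integer program built from their zeros in the open right half-plane (Theorem 1).
2. For left-invertible types, the same program, with imaginary and infinite zeros included, is attained by a design in which only one scalar gain depends on the network (Theorem 2). Under the rank condition and without imaginary zeros, the two bounds agree.
3. Under the rank condition and the centralized condition, the worst-case dimension is exactly $\lfloor4n/3\rfloor$ (Theorem 3). Thus the joint condition of [3] cannot be replaced by the centralized one while only estimates are exchanged.

At a single frequency, our program is that of communication for omniscience [11], or cooperative data exchange [12]. Lemma 4 adapts the linear coding argument for that problem. The main new step is the converse. A linear filter can use one channel for different senders at different complex frequencies, so counting dimensions at each frequency is not enough. We show that graph independence forces one allocation to serve all frequencies in the open right half-plane. The proof uses omitted values of holomorphic maps, an idea familiar from simultaneous stabilization [13].

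Section II collects the tools, and Section III defines the problem. Section IV proves the bounds, Section V gives the extremal examples, and Section VI concludes.

## II. Preliminaries

### A. Notation

We write $\mathbb C_+=\{s:\operatorname{Re}s>0\}$ and $\mathbb C_b=\{s:\operatorname{Re}s\ge0\}\cup\{\infty\}$. The symbols $\operatorname{col}$, $\operatorname{row}$ and $\operatorname{diag}$ denote vertical, horizontal and diagonal stacking. The pseudoinverse of $M$ is $M^\dagger$. A *form* is a homogeneous polynomial. For $k\in\mathbb Z_{\ge0}^T$ and $S\subseteq T$, put $k(S)=\sum_{a\in S}k_a$ and $\pi^k=\prod_a\pi_a^{k_a}$. The sign function acts componentwise, and at zero it may take any measurably chosen value in $[-1,1]$.

### B. Centralized UIO

Consider $\dot x=Ax+\acute B\acute u+\bar B\bar u$, $y=Cx$, with $\bar u$ unknown. Define the complex subspaces

$$
\mathscr Z(\lambda)=\{v\in\operatorname{Ker}C:(\lambda I-A)v\in\operatorname{Im}\bar B\},\qquad
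\mathscr Z(\infty)=\operatorname{Ker}C\cap\operatorname{Im}\bar B. \tag{1}
$$

A linear UIO exists if and only if $\mathscr Z(\lambda)=0$ on $\mathbb C_b$ [1]. By [3, Lemma 2 and Proposition 1], it can then be written as

$$
\dot z=\bar Az+P\acute B\acute u-PLy,\qquad \hat x=Ez+Fy, \tag{2}
$$

where $\bar A$ is Hurwitz, $P\bar B=0$, $P(A+LC)=\bar AP$ and $EP+FC=I$.

### C. Classical Theorems

**Rado's theorem** (deficiency form [14, §11.2]). Let $X_1,\dots,X_q$ be subspaces of a finite-dimensional space. The largest dimension spanned by vectors $x_j\in X_j$ is

$$
\min_{I\subseteq\{1,\dots,q\}}\Big(\dim\sum_{j\in I}X_j+q-|I|\Big).
$$

**Dufresnoy's theorem** ([15]; see also [16, §3.10]). Fix $2d+1$ hyperplanes in complex projective space $\mathbb P^d$ in general position, meaning that any $d+1$ have empty intersection. Every sequence of holomorphic maps $\mathbb C_+\to\mathbb P^d$ omitting them has a subsequence converging locally uniformly to a holomorphic map into $\mathbb P^d$.

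**Hurwitz's theorem.** A locally uniform limit of zero-free holomorphic functions on a domain is zero-free or identically zero.

## III. Problem Statement

The plant is

$$
\dot x=Ax+Bu,\qquad x\in\mathbb R^n, \tag{3}
$$

where $B$ has full column rank. Let $T$ be a set of $\ell$ sensor *types*. A node of type $a$ measures $y_a=C_ax$ and knows a subvector $u_a=\Pi_au$ of the input. Write

$$
Bu=B_au_a+\bar B_a\bar u_a,\qquad w_a=\operatorname{col}(y_a,u_a),\qquad m_a=\operatorname{rank}\bar B_a .
$$

Let $T_1$ consist of the types satisfying the rank condition $\operatorname{rank}C_a\bar B_a=m_a$, and let $T_2=T\setminus T_1$. Inputs are continuous. As in [3], the only further restriction is $\|\bar u_a\|_\infty\le\bar u_{\max}$ for $a\in T_2$.

A *network* is a connected undirected graph with a type assigned to each node, in which every type occurs.

**Definition 1.** A *protocol of width $q$* assigns constant real matrices to each type. A node $i$ of type $a$ runs

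$$
\begin{aligned}
\dot z_i&=F_az_i+G_aw_a+K_ar_i+R_a\operatorname{sign}(R_a'r_i),\\
\mu_i&=M_az_i+D_aw_a\in\mathbb R^q,\qquad r_i=\sum_{j\sim i}(\mu_j-\mu_i),\\
\hat x_i&=E_az_i+H_aw_a+J_ar_i .
\end{aligned} \tag{4}
$$

Here $\mu_i$ is the message, and the dimension of $z_i$ is arbitrary. The protocol *works* on a network if:

- $\hat x_i-x\to0$ at every node, for all admissible inputs, initial states and solutions;
- the messages are bounded whenever the plant is at rest, that is, $x\equiv0$ and $u\equiv0$.

The second requirement follows from the first when $\mu_i=\hat x_i$.

**Problem 1.** Find the least $q$, denoted $q^*$, such that for every $N$ some protocol of width $q$ works on all networks with at most $N$ nodes. Set $q^*=\infty$ if there is none.

The protocol may depend on $N$ and on the models of all types. The observers of [3] have the form (4) with $q=n$. There are finitely many networks with at most $N$ nodes, so their gain thresholds have a common upper bound. Hence any theorem asserting that such an observer converges on every network for all sufficiently large gains implies $q^*\le n$.

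## IV. Minimum Message Dimension

### A. Zero Subspaces and the Allocation Program

Let $\mathscr Z_a(\lambda)$ be (1) for the triple $(C_a,A,\bar B_a)$, and put $\mathscr Z_S(\lambda)=\bigcap_{a\in S}\mathscr Z_a(\lambda)$. For finite $\lambda$, this space describes the trajectories $e^{\lambda t}v$ along which every type in $S$ has zero data. Define

$$
\omega=\min\Big\{k(T):\ k\in\mathbb Z_{\ge0}^T,\quad
k(T\setminus S)\ge\dim\mathscr Z_S(\lambda)\ \text{ for all }\varnothing\ne S\subseteq T,\ \lambda\in\mathbb C_b\Big\}, \tag{5}
$$

with $\min\varnothing=\infty$. Define $\omega_+$ in the same way with $\mathbb C_+$ in place of $\mathbb C_b$. One may read $k_a$ as the number of signals supplied by type $a$.

Since $B$ is injective, $\bigcap_a\operatorname{Im}\bar B_a$ is spanned by the input channels that no type knows. The constraints for $S=T$ therefore say that the pooled data admit a centralized UIO. We call this the *centralized condition*. It is equivalent to $\omega<\infty$.

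**Lemma 1.** If $a\in T_1$, then $\mathscr Z_a(\infty)=0$ and

$$
\sum_{\lambda\in\mathbb C}\dim\mathscr Z_a(\lambda)\le n-\operatorname{rank}C_a\le n-m_a .
$$

*Proof.* The matrix $P=I-\bar B_a(C_a\bar B_a)^\dagger C_a$ annihilates $\operatorname{Im}\bar B_a$ and fixes every vector of $\operatorname{Ker}C_a$. Hence $\mathscr Z_a(\infty)=0$, and $PAv=\lambda v$ for $v\in\mathscr Z_a(\lambda)$. The spaces $\mathscr Z_a(\lambda)$ are thus independent subspaces of $\operatorname{Ker}C_a$. Finally, $\operatorname{rank}C_a\ge\operatorname{rank}C_a\bar B_a=m_a$. ∎

### B. Lower Bound

The lower bound uses complete graphs only. The possible proportions of the types among $N$ nodes form the set

$$
\Delta_N=\Big\{\pi\in\mathbb R^T:\ N\pi_a\in\mathbb Z_{>0},\ \sum_a\pi_a=1\Big\}.
$$

**Lemma 2.** Let $T=T_1$ and $N\ge\ell(q+1)$. Suppose a protocol of width $q$ works on every complete network with $N$ nodes. Then there is a form $f_N(\pi,s)$ of degree $q$ in $\pi$, with coefficients polynomial in $s$, such that:

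(a) $f_N(\pi,s)\ne0$ for $\pi\in\Delta_N$ and $s\in\mathbb C_+$;

(b) for $\lambda\in\mathbb C_+$ and nonempty $S\subseteq T$, every monomial $\pi^k$ occurring in $f_N(\cdot,\lambda)$ satisfies $k(T\setminus S)\ge\dim\mathscr Z_S(\lambda)$.

*Proof.* We may assume that each pair $(\operatorname{col}(M_a,E_a),F_a)$ is observable, since its unobservable part affects no message or estimate. When the plant is at rest, $M_az_i$, $E_az_i$ and $\dot z_i-F_az_i$ are bounded. Observability then implies that $z_i$ is bounded.

Let $\bar z_a$ be the average state of the nodes of type $a$, and let $\bar\mu$ be the average of all messages. On a complete graph $r_i=N(\bar\mu-\mu_i)$, so

$$
\begin{aligned}
\dot{\bar z}_a&=F_a\bar z_a+G_aw_a+NK_a(\bar\mu-M_a\bar z_a-D_aw_a)+\delta_a,\\
0&=\sum_a\pi_a(\bar\mu-M_a\bar z_a-D_aw_a).
\end{aligned} \tag{6}
$$

The averaged sign terms $\delta_a$ have a bound that depends only on the protocol. Define

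$$
f_N(\pi,s)=\det\begin{bmatrix}
\operatorname{diag}(sI-F_a+NK_aM_a)&-N\operatorname{col}(K_a)\\
-\operatorname{row}(\pi_aM_a)&(\sum_a\pi_a)I_q
\end{bmatrix}. \tag{7}
$$

Only the last $q$ rows depend on $\pi$, and they are linear in it. Thus $f_N$ is a form of degree $q$. For $\pi\in\Delta_N$, it is the characteristic polynomial of the state matrix $\mathcal F(\pi)$ obtained by eliminating $\bar\mu$ from (6).

*(a)* Suppose $\mathcal F(\pi)$ has an eigenvalue $s\in\mathbb C_+$. With the plant at rest, multiplication by a left eigenvector gives a scalar equation $\dot\xi=s\xi+O(1)$. Its solutions are unbounded when $|\xi(0)|$ is large, which contradicts the boundedness of the $z_i$.

*(b)* Put $g=\dim\mathscr Z_S(\lambda)$ and assume $g>0$. Let $Z\in\mathbb C^{n\times g}$ be a basis matrix of this space. For $c\in\mathbb C^g$, the functions

$$
x=e^{\lambda t}Zc,\qquad u=e^{\lambda t}B^\dagger(\lambda I-A)Zc
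$$

solve (3). Their real parts are admissible because $T_2=\varnothing$. The data have the form $w_a=e^{\lambda t}W_ac$, with $W_a=0$ for $a\in S$.

Fix $b\in S$ and consider the following linear expressions in the variables $((\zeta_a)_{a\in T},\nu,c)$:

$$
(\lambda I-F_a)\zeta_a-G_aW_ac-NK_a(\nu-M_a\zeta_a-D_aW_ac),\qquad a\in T, \tag{8}
$$

$$
\sum_a\pi_a(\nu-M_a\zeta_a-D_aW_ac), \tag{9}
$$

$$
Z^\dagger\big(E_b\zeta_b+NJ_b(\nu-M_b\zeta_b)\big). \tag{10}
$$

Their coefficient matrix $\mathcal P(\pi)$ is square. Its leading block is the matrix in (7) at $s=\lambda$.

Let $\pi\in\Delta_N$. By (a), setting (8) and (9) to zero determines $(\zeta,\nu)$ linearly from $c$. Drive the network by the real part of the trajectory above. The differences $\bar z_a-\operatorname{Re}(e^{\lambda t}\zeta_a)$ obey a linear system with matrix $\mathcal F(\pi)$ and bounded forcing, so by (a) they grow at most polynomially. Up to a polynomially bounded term, the average estimation error of type $b$ is therefore $\operatorname{Re}(e^{\lambda t}h)$, where

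$$
h=Zc-E_b\zeta_b-NJ_b(\nu-M_b\zeta_b).
$$

The error tends to zero both for $c$ and for $\mathrm ic$. Since $\operatorname{Re}\lambda>0$, this forces $h=0$.

Thus (10) equals $c$ whenever (8) and (9) vanish. The Schur complement of the leading block of $\mathcal P(\pi)$ is therefore $I_g$, and

$$
\det\mathcal P(\pi)=f_N(\pi,\lambda)\qquad(\pi\in\Delta_N). \tag{11}
$$

Both sides are forms of degree $q$. On $\Delta_N$, the first $\ell-1$ coordinates can independently take the values $1/N,\dots,(q+1)/N$. So (11) holds on the hyperplane $\sum_a\pi_a=1$, and by homogeneity it holds for all $\pi$.

Now replace $\pi_a$ by $\varepsilon\pi_a$ for every $a\notin S$. At $\varepsilon=0$, the rows (8) with $a\in S$, together with (9) and (10), involve only $\nu$ and the $\zeta_a$ with $a\in S$. These rows outnumber those variables by $g$. The matrix is affine in $\varepsilon$ and has corank at least $g$ at $\varepsilon=0$, so its determinant is divisible by $\varepsilon^g$. By (11), this proves (b). ∎

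Lemma 2 gives a feasible allocation at each frequency, but the allocation could vary with the frequency. The next lemma supplies a common one.

**Lemma 3.** Let $f^{(j)}(\pi,s)$, $j=1,2,\dots$, be forms of degree $q$ in $\pi$ with coefficients holomorphic on $\mathbb C_+$. Suppose that, for every rational $\pi$ in the open simplex, $f^{(j)}(\pi,\cdot)$ is zero-free for all large $j$. Then there is an exponent $k$ with $k(T)=q$ such that, for every $\lambda\in\mathbb C_+$, the monomial $\pi^k$ occurs in $f^{(j)}(\cdot,\lambda)$ for infinitely many $j$.

*Proof.* Let $d+1$ be the number of monomials of degree $q$. The case $d=0$ is immediate, so assume $d\ge1$. Nonzero forms up to scale are the points of $\mathbb P^d$. Those vanishing at a given $\pi$ make up a hyperplane.

We can choose $2d+1$ rational points of the open simplex whose hyperplanes are in general position. Indeed, for each set of at most $d$ points already chosen, take a nonzero form vanishing on it. Then choose the next point outside the zero sets of these finitely many forms.

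For large $j$, the map $s\mapsto[f^{(j)}(\cdot,s)]$ is well defined and omits these hyperplanes. By Dufresnoy's theorem, a subsequence converges to a holomorphic map. Write the limit in homogeneous coordinates as

$$
f(\pi,s)=\sum_kc_k(s)\pi^k,
$$

where the $c_k$ are holomorphic and have no common zero. Locally, the subsequence converges to $f$ after multiplication by zero-free functions of $s$. By Hurwitz's theorem, for each rational $\pi$ in the open simplex, $f(\pi,\cdot)$ is zero-free or identically zero.

Order the types, and let $k$ be the lexicographically largest exponent with $c_k\not\equiv0$. For a positive integer $\rho$, let $\pi(\rho)$ be the point of the simplex proportional to

$$
\big(\rho^{(q+1)^{\ell-1}},\dots,\rho^{\,q+1},\rho\big).
$$

As $\rho\to\infty$, we have $f(\pi(\rho),s)/\pi(\rho)^k\to c_k(s)$ locally uniformly. For large $\rho$ these functions are not identically zero, so they are zero-free. A second application of Hurwitz's theorem shows that $c_k$ is zero-free. At each $\lambda$, the coefficient of $\pi^k$ is therefore nonzero for all late terms of the subsequence. ∎

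**Theorem 1.** If $T=T_1$, then $q^*\ge\omega_+$. The bound holds even if, for each $N$, the protocol only has to work on complete networks with exactly $N$ nodes.

*Proof.* Suppose width $q$ is possible for every $N$. For large $j$, let $f^{(j)}=f_{j!}$ be the form of Lemma 2. Every rational point of the open simplex lies in $\Delta_{j!}$ for all large $j$, so Lemma 3 applies. By Lemma 2(b), the resulting exponent $k$ satisfies the constraints of (5) at every $\lambda\in\mathbb C_+$. Hence $q=k(T)\ge\omega_+$. ∎

The proof uses growing inputs. For protocols without sign terms, requiring convergence only for bounded inputs changes nothing. Convergence under all sinusoids makes the transfer matrix from input to error vanish, and convergence then holds for every input.

### C. Distributed UIO Design

The construction allows types that violate the rank condition.

**Assumption 1.** Every type is left-invertible, that is, $\mathscr Z_a(\lambda)\neq0$ for only finitely many $\lambda$.

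By Lemma 1, this is automatic on $T_1$. Suppose $\omega<\infty$, and fix an optimal $k$ in (5), so that $q=k(T)=\omega$. For $\lambda\in\mathbb C_b$, set

$$
\Psi_a(\lambda)=\operatorname{col}\Big(C_a,\ \Pi_aB^\dagger\frac{\lambda I-A}{\lambda+1}\Big),
$$

where the fraction equals $I$ at infinity.

**Lemma 4.** Under Assumption 1, there are real matrices $\Gamma_a$ with $k_a$ rows such that $\operatorname{col}_a(\Gamma_a\Psi_a(\lambda))$ is injective on $\mathscr Z_b(\lambda)$ for all $b\in T$ and $\lambda\in\mathbb C_b$.

*Proof.* Fix $b$ and $\lambda$ with $d=\dim\mathscr Z_b(\lambda)>0$. For $v\in\mathscr Z_b(\lambda)$, the vector $(\lambda I-A)v/(\lambda+1)$ lies in $\operatorname{Im}B$. Hence $\Psi_a(\lambda)v=0$ if and only if $v\in\mathscr Z_a(\lambda)$.

Restrict the row space of each $\Psi_a(\lambda)$ to $\mathscr Z_b(\lambda)$, and list it $k_a$ times. Given a sublist $I$, let $S$ consist of $b$ and the types occurring in $I$. The spaces in $I$ span dimension $d-\dim\mathscr Z_S(\lambda)$, while

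$$
q-|I|\ge k(T\setminus S)\ge\dim\mathscr Z_S(\lambda).
$$

By Rado's theorem, some complex choice of the $\Gamma_a$ gives rank $d$. So a suitable minor is a nonzero polynomial in their entries. There are finitely many relevant pairs $(b,\lambda)$, and the product of their minors is nonzero at some real point. ∎

*Reference signal.* Split $\Gamma_a=[\Gamma_a'\ \ \Gamma_a'']$ and define

$$
\phi_a=\Gamma_a'y_a+\psi_a,\qquad\dot\psi_a=-\psi_a+\Gamma_a''u_a,\qquad\psi_a(0)=0. \tag{12}
$$

Then

$$
\dot\phi_a=-\phi_a+\Phi_ax+\Theta_au,\qquad
\Phi_a=\Gamma_a'C_a(A+I),\quad\Theta_a=\Gamma_a'C_aB+\Gamma_a''\Pi_a .
$$

Each message will be an estimate of $\phi=\operatorname{col}(\phi_a)\in\mathbb R^q$.

*State estimator.* For a type $b$, consider the system with state $(x,\phi)$, output $(y_b,\phi)$ and unknown input $\bar u_b$. We check that its spaces (1) vanish on $\mathbb C_b$.

At finite $\lambda$, an element has the form $(v,0)$ with $v\in\mathscr Z_b(\lambda)$. With $u=B^\dagger(\lambda I-A)v$, it satisfies

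$$
0=\Phi_av+\Theta_au=(\lambda+1)\Gamma_a\Psi_a(\lambda)v\qquad(a\in T).
$$

At infinity, an element has the form $(v,0)$ with $v=Bu\in\mathscr Z_b(\infty)$ and $0=\Theta_au=\Gamma_a\Psi_a(\infty)v$. In both cases Lemma 4 gives $v=0$.

This system therefore has a centralized UIO (2). A node $i$ of type $b$ runs it with $\mu_i$ in place of $\phi$, and takes the first $n$ components of the result as $\hat x_i$. Put $\epsilon_i=\phi-\mu_i$ and $e_i=x-\hat x_i$. The internal error $\zeta_i$ of the UIO satisfies

$$
\dot\zeta_i=\mathcal A_b\zeta_i+\mathcal B_b\epsilon_i,\qquad e_i=\mathcal C_b\zeta_i+\mathcal D_b\epsilon_i, \tag{13}
$$

with constant matrices and $\mathcal A_b$ Hurwitz.

*Message update.* The node generates the block $\mu_{ib}$ by a copy of (12), with arbitrary initial state. For $a\ne b$, choose a matrix $Y_{ab}$ and write

$$
(\Theta_a-Y_{ab}C_bB)u=\Theta_{ab}u_b+\bar\Theta_{ab}\bar u_b .
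$$

If $b\in T_1$, then $C_b\bar B_b$ is injective. In that case choose $Y_{ab}$ so that $\bar\Theta_{ab}=0$, and put $\gamma_{ab}=0$. If $b\in T_2$, put $Y_{ab}=0$ and $\gamma_{ab}=\bar u_{\max}\|\bar\Theta_{ab}\|_\infty$. The remaining blocks of the message are

$$
\begin{aligned}
\mu_{ia}&=\eta_{ia}+Y_{ab}y_b,\\
\dot\eta_{ia}&=-\mu_{ia}+(\Phi_a-Y_{ab}C_bA)\hat x_i+\Theta_{ab}u_b+\chi r_{ia}+\gamma_{ab}\operatorname{sign}(r_{ia}).
\end{aligned} \tag{14}
$$

This is a protocol of the form (4). The combination of linear and sign coupling, and the weighting of the Lyapunov function below, follow [3].

**Theorem 2.** Suppose Assumption 1 and the centralized condition hold. On every network, the protocol above works, with exponential convergence, for all sufficiently large $\chi$. No other parameter depends on the network. In particular, $q^*\le\omega$.

*Proof.* At a node $i$ of type $b$, we have $\dot\epsilon_{ib}=-\epsilon_{ib}$. For $a\neq b$,

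$$
\dot\epsilon_{ia}=-\epsilon_{ia}+(\Phi_a-Y_{ab}C_bA)e_i-\chi r_{ia}+\delta_{ia},
$$

where

$$
r_{ia}=\sum_{j\sim i}(\epsilon_{ia}-\epsilon_{ja}),\qquad
\delta_{ia}=\bar\Theta_{ab}\bar u_b-\gamma_{ab}\operatorname{sign}(r_{ia}).
$$

The choice of $\gamma_{ab}$ gives $r_{ia}^\top\delta_{ia}\le0$.

Stack $\epsilon_{ia}$, $r_{ia}$ and $\delta_{ia}$ into $\epsilon$, $r$ and $\delta$, over the pairs in which $a$ is not the type of $i$. Stack the other message errors into $\epsilon^0$. Then $r=Q\epsilon+Q_0\epsilon^0$. Up to a permutation, $Q$ is a direct sum of proper principal submatrices of the Laplacian, because every type occurs. Connectivity makes $Q$ symmetric positive definite.

Put $\theta=Q^{-1}r$ and $\xi=\operatorname{col}((\zeta_i)_i,\epsilon^0)$. By (13),

$$
\dot\xi=A_{11}\xi+A_{12}\theta,\qquad
\dot\theta=A_{21}\xi+A_{22}\theta-\chi Q\theta+\delta .
$$

The four matrices $A_{jl}$ do not depend on $\chi$. The matrix $A_{11}$ is block triangular with diagonal blocks $\mathcal A_b$ and $-I$, so it is Hurwitz.

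Let $X\succ0$ solve $XA_{11}+A_{11}^\top X=-I$, and put $V=\xi^\top X\xi+\theta^\top Q\theta$. Since $\theta^\top Q\delta=r^\top\delta\le0$, almost everywhere

$$
\dot V\le-\|\xi\|^2+c\|\xi\|\|\theta\|+c\|\theta\|^2-2\chi\|Q\theta\|^2,
$$

with $c$ independent of $\chi$. The right side is negative definite for large $\chi$. All $\epsilon_i$ and $e_i$ then tend to zero exponentially. When the plant is at rest, $\phi\equiv0$, so the messages also tend to zero. ∎

### D. Exact Value and Worst Case

**Corollary 1.** If every type satisfies the rank condition and none has an invariant zero on the imaginary axis, then $q^*=\omega$.

*Proof.* In this case $\omega_+=\omega$. Apply Theorem 1 and, if $\omega$ is finite, Theorem 2. ∎

**Theorem 3.** Consider instances of order $n$ that satisfy the centralized condition, have $T=T_1$, and have at most $\bar m$ unknown inputs per type. Over these instances,

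$$
\max q^*=n+\min\{\bar m,\lfloor n/3\rfloor\}.
$$

Without a restriction on $\bar m$, the maximum is $\lfloor4n/3\rfloor$.

*Proof.* Section V-B attains the stated value. For the upper bound, by Theorem 2 it suffices to construct a feasible point of (5). By Lemma 1, only finite $\lambda$ matter.

Choose $b$ maximizing $\rho=\operatorname{rank}C_b$, so that $m_a\le\rho$ for all $a$. List the types as $a_1=b,a_2,\dots,a_\ell$, and let $S_j=\{a_1,\dots,a_j\}$. Define

$$
k_{a_j}=\sum_{\lambda\in\mathbb C_b}\big(\dim\mathscr Z_{S_{j-1}}(\lambda)-\dim\mathscr Z_{S_j}(\lambda)\big)\quad(j\ge2),\qquad
k_b=\max_a\min\{\rho+m_a,\ n-m_a\}.
$$

Telescoping and Lemma 1 give $k(T\setminus\{b\})\le n-\rho$.

Suppose $b\in S$. As $j$ increases, $\mathscr Z_S(\lambda)\cap\mathscr Z_{S_j}(\lambda)$ decreases from $\mathscr Z_S(\lambda)$ to zero. At step $j$, its dimension is unchanged if $a_j\in S$, and drops by at most $k_{a_j}$ otherwise. The constraint for $S$ follows.

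Suppose $b\notin S$, and pick $a\in S$. On $\mathscr Z_S(\lambda)$, the map $v\mapsto(C_bv,(\lambda I-A)v)$ has rank at most $\rho+m_a$. By Lemma 1, its rank is also at most $n-m_a$. Its kernel lies in $\mathscr Z_{S\cup\{b\}}(\lambda)$. The previous case now gives

$$
\dim\mathscr Z_S(\lambda)\le k_b+\dim\mathscr Z_{S\cup\{b\}}(\lambda)\le k(T\setminus S).
$$

Thus $k$ is feasible. For a type $a$ attaining the maximum in $k_b$,

$$
k(T)\le n-\rho+\min\{\rho+m_a,n-m_a\}\le n+\min\{m_a,n-2m_a\}.
$$

The last minimum is an integer that is at most $\bar m$ and at most $n/3$. ∎

## V. Examples

### A. A Third-Order Plant That Needs Four Signals

Let $\beta>1$ and $T=\{a,b\}$, with

$$
A=\begin{bmatrix}1&0&0\\0&\beta&0\\0&0&0\end{bmatrix},\qquad
B=[\bar B_a\ \ \bar B_b]=\begin{bmatrix}0&1-\beta\\\beta-1&0\\1&\beta\end{bmatrix},\qquad
\begin{aligned}C_a&=[0\ \ 1\ \ 1],\\C_b&=[1\ \ 0\ \ 1].\end{aligned}
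$$

Each type knows the input that the other does not. Both satisfy the rank condition, since $C_a\bar B_a=\beta$ and $C_b\bar B_b=1$.

The matrix $I-A$ sends $(1,0,0)^\top$ to zero and $(0,1,-1)^\top$ to $-\bar B_a$. The matrix $\beta I-A$ sends $(0,1,0)^\top$ to zero and $(1,0,-1)^\top$ to $-\bar B_b$. Hence

$$
\mathscr Z_a(1)=\operatorname{Ker}C_a,\qquad\mathscr Z_b(\beta)=\operatorname{Ker}C_b .
$$

By Lemma 1 there are no other zeros, so the centralized condition holds. Program (5) requires $k_a\ge2$ and $k_b\ge2$. Therefore $q^*=4>n$.

**Proposition 1.** For all $\beta>1$ sufficiently close to $1$, no protocol of width three works on all complete eight-node networks of this example.

*Proof.* Otherwise there are such protocols for a sequence $\beta_j\downarrow1$. Lemma 2 applies with $N=8$ and gives binary cubic forms $f^{(j)}(\pi,s)$. The seven points of $\Delta_8$ define hyperplanes of $\mathbb P^3$ in general position, since a nonzero binary cubic has at most three projective roots. By Lemma 2(a) and Dufresnoy's theorem, a subsequence of the maps $s\mapsto[f^{(j)}(\cdot,s)]$ converges locally uniformly.

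By Lemma 2(b), $\pi_b^2$ divides $f^{(j)}(\cdot,1)$ and $\pi_a^2$ divides $f^{(j)}(\cdot,\beta_j)$. The limit at $s=1$ is then a nonzero cubic divisible by $\pi_a^2\pi_b^2$, which is impossible. ∎

If the numbers $N_a,N_b$ of nodes of each type are known, two signals suffice on a complete graph. Every node transmits its raw data. A node of type $a$ recovers $w_b=w_a+r_i/N_b$ and runs the centralized UIO, and type $b$ does likewise. The obstruction therefore comes from not knowing the composition of the network.

### B. Tightness in Every Dimension

Let $0\le h\le\lfloor n/3\rfloor$. Take the direct sum of $h$ copies of the preceding example and $n-3h$ scalar systems $\dot x=x$. The scalar systems are measured by type $b$ only.

Each type has $h$ unknown inputs and satisfies the rank condition. The only zero subspaces are $\mathscr Z_a(1)$, of dimension $n-h$, and $\mathscr Z_b(\beta)$, of dimension $2h$. Corollary 1 gives $q^*=n+h$. Taking $h=\min\{\bar m,\lfloor n/3\rfloor\}$ completes the proof of Theorem 3.

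### C. Plants Without Inputs

Take a simple graph on a vertex set $T$ with $|T|\ge3$ and edges numbered $1,\dots,n$. Let $A=\operatorname{diag}(1,\dots,n)$, and let each type measure the coordinates of its incident edges.

The space $\mathscr Z_S(e)$ is a line if neither end of edge $e$ lies in $S$, and is zero otherwise. Program (5) reduces to $k_a+k_b\ge1$ for every edge $\{a,b\}$. By Corollary 1, $q^*$ is the vertex cover number of this graph. Computing $q^*$ is thus NP-hard even without inputs.

## VI. Conclusion

Within the class (4), no graph-independent observer that exchanges only estimates can reach the centralized UIO condition for all plants. Under the local rank condition, $\lfloor4n/3\rfloor$ signals always reach it and are sometimes necessary. If in addition there are no imaginary-axis zeros, program (5) gives the exact requirement of each instance.

The exact value remains open when imaginary-axis zeros make $\omega_+<\omega$, and when some types violate the rank condition. The lower bound does not cover adaptive gains or protocols that use node identities.
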